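# Gradient Descent Can Learn the Transpose of What Gradient Flow Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorems on gradient flow over deep linear neural networks are commonly read as statements about gradient descent with a small step size. Elkabetz and Cohen (2021) justified this reading for networks with one output and whitened data, where a step size polynomial in the initialization scale keeps the two together. We show that it fails with two outputs. We fix a $2\times2$ matrix sensing problem with three measurements, and train a network of any depth $n\ge3$ from a balanced initialization of scale $\alpha$. For almost every initial direction with positive determinant, gradient flow approaches a global minimum in time $O(\alpha^{2-n})$. Gradient descent does too, but for every step size between $\exp(-c\alpha^{2-n})$ and a small constant, it learns approximately the *transpose* of the matrix learned by gradient flow. Below $\exp(-C\alpha^{2-n})$ the two agree. With one output, polynomial step sizes suffice for every convex quadratic loss, so the number of outputs in the example is minimal.

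## 1 Introduction

Much of the theory of deep linear neural networks concerns gradient flow from a small balanced initialization. Applying this theory to an algorithm requires knowing how small a step size makes gradient descent behave in the same way. The question matters most for implicit regularization, where one asks which of many global minima is selected.

Elkabetz and Cohen (2021) gave a sufficient step size in terms of the negative curvature accumulated along the flow. They showed that it is exponentially small in the time horizon for a hand-built objective, and argued that deep networks initialized near zero should fare much better. They proved this for linear networks with one output and whitened data.

We show that the exponential worst case already occurs for linear networks with two outputs. The example lies within their framework. The network is fully connected and has no bottleneck, the loss is a convex quadratic, and initialization follows their random balanced procedure. The data do not depend on the depth, the initialization or the step size.

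### 1.1 Contributions

We prove that:

1. On one fixed problem, gradient flow and gradient descent select global minima a constant distance apart, for all step sizes from a small constant down to an exponentially small threshold.
2. This threshold is $\exp(-\Theta(\alpha^{2-n}))$ at every depth $n\ge3$.
3. With one output, a polynomial step size suffices for every convex quadratic loss, without whitening.

The first two items form the main result. The third is a short complement, obtained with the method of Elkabetz and Cohen.

### 1.2 Paper Organization

Section 2 sets up the model. Sections 3 and 4 treat one and two outputs. Section 5 discusses earlier work and Section 6 concludes. Full proofs are in Appendix A.

## 2 Preliminaries: Balanced Linear Neural Networks

A linear network of depth $n\ge3$ has weights $\theta=(W_1,\dots,W_n)$, end-to-end matrix $W=W_n\cdots W_1$ with entries $w_{ij}$, and training loss $f(\theta)=\phi(W)$, where $\phi$ is convex. We write $G=\nabla\phi(W)$, and $|\cdot|$ for Euclidean and Frobenius norms. Gradient flow and gradient descent,
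$$\dot\theta=-\nabla f(\theta),\qquad \theta_{k+1}=\theta_k-\eta\nabla f(\theta_k),$$
always start from the same point.

Weights are *balanced* if all the matrices $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$ vanish. Gradient flow over any smooth function of $W$ conserves each $D_j$. From a balanced point it obeys (Arora et al., 2018)
$$\dot W=-\sum_{j=1}^n (WW^\top)^{\frac{n-j}{n}}\,G\,(W^\top W)^{\frac{j-1}{n}}.\tag{1}$$

Given a matrix $A$ with singular value decomposition $U\Sigma V^\top$, the *balanced initialization with direction $A$ and scale $\alpha$* is
$$W_n=\alpha U\Sigma^{1/n},\qquad W_{n-1}=\dots=W_2=\alpha\Sigma^{1/n},\qquad W_1=\alpha\Sigma^{1/n}V^\top .$$
For random $A$, this is the procedure of Arora et al. (2019a) used by Elkabetz and Cohen. Wider hidden layers are padded with zeros. The padding stays zero under both dynamics, so we ignore it. Throughout,
$$T:=\alpha^{2-n}.$$

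We use the following special cases of known results.

**Theorem 1 (Elkabetz and Cohen, 2021, Theorem 3 and Lemma 7).** *Suppose that for each $t\le\tilde t$, on the ball of radius $\epsilon$ around $\theta(t)$, the gradient and Hessian of $f$ have norms at most $L$, and $\nabla^2f\succeq-m(t)I$ with $m\ge0$ integrable. If*
$$\eta<\frac{\epsilon}{L^2\tilde t}\exp\Big(-\int_0^{\tilde t}m\Big),$$
*then $|\theta_k-\theta(k\eta)|\le\epsilon$ whenever $k\eta\le\tilde t$. Moreover, at a balanced point of a network with one output, $\nabla^2f\succeq-(n-1)|G|\,|W|^{1-2/n}I$.*

## 3 One Output: Polynomial Step Size Suffices

**Proposition 2.** *Let the network have one output. Let $\phi$ be a convex quadratic, bounded below, with $\nabla\phi(0)\ne0$, and suppose $A$ is not a non-negative multiple of $\nabla\phi(0)$. There is $C=C(n,\phi,A)$ such that for all small $\alpha$:*

1. *$f(\theta(CT+t))-\min f\le Ce^{-t/C}$ for all $t\ge0$.*
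2. *If $\tilde t\ge1$, $0<\epsilon\le1/\tilde t$ and $\eta\le\alpha^C\epsilon/\tilde t$, then $|\theta_k-\theta(k\eta)|\le\epsilon$ whenever $k\eta\le\tilde t$.*

*Proof sketch (full proof in Subappendix A.2).* The flow accumulates negative curvature $O(\log(1/\alpha))$ while leaving the origin, and converges exponentially afterwards. Theorem 1 then applies. ∎

## 4 Two Outputs: Gradient Descent Learns the Transpose

Put $a=1/18$. Take the inputs $\mathbf x_1=(1,\sqrt a)$, $\mathbf x_2=(1,-\sqrt a)$, $\mathbf x_3=(0,\sqrt a)$, with labels $\mathsf y_1=\mathsf y_2=1$ and $\mathsf y_3=2$. For $W\in\mathbb R^{2\times2}$, let
$$
\begin{aligned}
\phi(W)&=\tfrac14\sum_{i=1}^3(\mathbf x_i^\top W\mathbf x_i-\mathsf y_i)^2\\
&=\tfrac12(w_{11}+aw_{22}-1)^2+\tfrac14(aw_{22}-2)^2+\tfrac a2(w_{12}+w_{21})^2 .
\end{aligned}\tag{2}
$$
Each summand in the first line is a convex quadratic in the network output $W\mathbf x_i$. The global minimizers form the line $\begin{pmatrix}-1&-b\\ b&36\end{pmatrix}$, $b\in\mathbb R$. Two of them have rank one:
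$$M_+=\begin{pmatrix}-1&-6\\6&36\end{pmatrix},\qquad M_-=M_+^\top .$$

**Theorem 3.** *Let $n\ge3$, and let $A\in\mathbb R^{2\times2}$ satisfy $\det A>0$ and $|A_{12}|\ne|A_{21}|$. Put $M=M_+$ if $A_{21}>A_{12}$, and $M=M_-$ otherwise. There are $c,C>0$, depending only on $n$ and $A$, with the following property. For every $\epsilon>0$ there are $\alpha_0,\eta_0>0$ such that, from the balanced initialization with direction $A$ and any scale $\alpha\le\alpha_0$:*

1. *Gradient flow converges to a global minimum. For all $t\ge0$ we have $f(\theta(CT+t))\le e^{-ct}$ and $|W(CT+t)-M|\le\epsilon$.*
2. *For every $\eta\in[e^{-cT},\eta_0]$, gradient descent converges to a global minimum, and every iterate with $k\eta\ge CT$ satisfies $|W-M^\top|\le\epsilon$.*
3. *For every $\eta\le e^{-CT}$, gradient descent converges to a global minimum, and every iterate with $k\eta\ge CT$ satisfies $|W-M|\le\epsilon$.*

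*Proof sketch (full proof in Subappendix A.3).* Both dynamics visit $S_1=\mathrm{diag}(1,0)$ and then $S_2=\mathrm{diag}(0,24)$. The second point is a strict saddle whose unstable direction is the skew $s=w_{21}-w_{12}$. Its two exits lead to $M_+$ and $M_-$. Balanced gradient flow never changes the sign of $s$, which determines its exit. Gradient descent goes through four stages.

- **Escape from the origin.** The skew decays. Discretizing this decay creates an off-diagonal imbalance between layers, of size $\delta\gtrsim\eta\alpha^{13/6}$ and of a definite sign.
- **Plateau.** Near $S_1$, the second singular value needs time $\Theta(T)$ to grow. The initial skew shrinks to $e^{-\Omega(T)}$ meanwhile, but the imbalance is almost conserved.
- **Transition.** On the way to $S_2$, the imbalance generates a new skew of order $\delta$. Its sign is opposite to the initial one.
- **Amplification.** If $\eta\ge e^{-cT}$, the new skew dominates, and the saddle sends the iterates to the other exit. ∎

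**Corollary 4.** *Let $A$ have independent standard Gaussian entries. Let $\eta=\eta(\alpha)\to0$ with $\log(1/\eta)=o(\alpha^{2-n})$, for instance $\eta=\alpha^K$ for any $K>0$. Almost surely on the event $\det A>0$, which has probability $1/2$, the limiting end-to-end matrices exist for small $\alpha$ and satisfy*
$$W_{\rm GD}-W_{\rm GF}^\top\to0,\qquad |W_{\rm GD}-W_{\rm GF}|\to12\sqrt2\qquad(\alpha\to0).$$

*Proof.* Almost surely $|A_{12}|\ne|A_{21}|$, and $\eta(\alpha)$ eventually lies in the range of Theorem 3(2). ∎

**Remark 5.** The flow trajectories in Theorem 3 are bounded uniformly in $\alpha$. Hence, for a small fixed radius, every function $m$ admissible in Theorem 1 has integral $\Omega(T)$ over $[0,CT+1]$. Otherwise the step size $e^{-cT}$ would track the flow. So the accumulated negative curvature is as large as a bounded trajectory allows, up to a constant. With one output it is $O(\log T)$.

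## 5 Related Work

The closest result is the worst case example in Appendix B of Elkabetz and Cohen (2021). There, negative curvature amplifies an $O(\eta)$ error, as it does in our last stage. Their objective is piecewise polynomial, is not a network loss, and is redesigned as the time horizon grows. Ours is one fixed network loss with bounded trajectories, and the long horizon comes from near-zero initialization itself.

Direct analyses of gradient descent over deep linear networks include Arora et al. (2019a), Chou et al. (2020) and Nguegnang et al. (2021). Shamir (2019) proves convergence times exponential in depth for scalar networks. That is a different obstruction, since in Theorem 3 the depth is fixed and both dynamics converge in time polynomial in $1/\alpha$.

Finite steps are known to break the conservation of the $D_j$ (Kunin et al., 2021), and Yi and You (2026) classify the conservation laws that survive. Beneventano and Woodworth (2025) show that in a shallow scalar model this leads to flatter weights, which realize the same predictor. Mohtashami et al. (2022) and Kim and Lee (2026) study changes in the selected minimum caused by large steps. We know of no earlier example of a fixed linear network problem in which a constant gap between the learned predictors persists down to exponentially small step sizes.

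We borrow several ideas. The singular value dynamics are from Arora et al. (2019b). Razin and Cohen (2020) used a $2\times2$ problem and the conserved sign of the determinant to study implicit regularization. The passage from saddle to saddle is described by Li et al. (2021) and Jacot et al. (2021). Our computation of the exit side is in the spirit of Melnikov (1963), and the amplification stage uses a standard invariant cone argument.

## 6 Conclusion

### 6.1 Summary

For balanced deep linear networks with convex quadratic losses, tracking at polynomial step size holds with one output and can fail with two. When it fails, gradient flow can predict the wrong global minimum until the step size is exponentially small in the training time.

### 6.2 Discussion

Gradient descent still minimizes the loss efficiently in our example. What cannot be transferred from the flow is the trajectory and the selected predictor.

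The proof uses exact balancedness and two symmetries of the data. It makes no claim about independently initialized layers, generic data, or regression in which every output coordinate is labeled. The constants are not explicit. Whether polynomial tracking holds for generic multi-output data is a natural next question.

## Appendix A. Deferred Proofs

### A.1 Notations

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are independent of $\alpha$ and $\eta$, and may change between lines. The notation $\tilde O(\cdot)$ also hides powers of $\log(1/\alpha)$. A superscript $+$ marks the next iterate. We write $R(\rho)$ for counterclockwise rotation by $\rho$, and put $Z=\mathrm{diag}(1,-1)$ and $E=\mathrm{diag}(1,0)$.

We use one standard fact. If $|\nabla f|^2\ge c(f-\min f)$ along a flow trajectory, then $f-\min f$ decays exponentially and the remaining length of the trajectory is $O(\sqrt{f-\min f})$. The same holds for gradient descent with small $\eta$ in a region with bounded Hessian, because there $f^+\le f-\frac\eta2|\nabla f|^2$.

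### A.2 Proof of Proposition 2

View $W$ as a vector $r\hat w$ with $|\hat w|=1$, and let $G_0=\nabla\phi(0)$. In the time $d\hat t=r^{1-2/n}dt$, Equation (1) reads
$$(\log r)'=-n\langle G,\hat w\rangle,\qquad \hat w'=-G+\langle G,\hat w\rangle\hat w .$$
So $\kappa=-\langle\hat w,G_0\rangle/|G_0|$ satisfies $\kappa'=|G_0|(1-\kappa^2)+O(r)$, with $\kappa(0)>-1$.

After $\hat t=O(1)$, during which $r\asymp\alpha^n$, we have $\kappa\ge1/2$. This persists, and $(\log r)'\ge c$, until $r$ reaches a small constant. That happens at $\hat t=O(\log(1/\alpha))$ and $t=O(T)$, and at that moment $\phi(W)\le\phi(0)-c$.

Monotonicity of the loss keeps $r\ge c$ from then on. Therefore
$$|\nabla f|^2\ge r^{2-2/n}|G|^2\ge c(f-\min f).$$
This proves item 1 and bounds the trajectory uniformly in $\alpha$. It also gives $\int_0^\infty r^{1-2/n}|G|\,dt=O(\log(1/\alpha))$.

The Hessian is Lipschitz on bounded sets, so Theorem 1 applies with $m=(n-1)r^{1-2/n}|G|+C\epsilon$. Since $\epsilon\tilde t\le1$, item 2 follows. ∎

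### A.3 Proof of Theorem 3

We first describe the flow after $S_2$ (A.3.2). We then introduce coordinates (A.3.3), follow gradient descent through its four stages (A.3.4 to A.3.7), and assemble the results (A.3.8).

#### A.3.1 Preliminaries

The gradient $G$ of (2) is symmetric, with
$$g_1:=G_{11}=w_{11}+aw_{22}-1,\qquad g_2:=G_{22}=a\big(w_{11}+\tfrac32aw_{22}-2\big),\qquad G_{12}=a(w_{12}+w_{21}).$$
Both dynamics commute with orthogonal changes of basis in the hidden layers, and with the two commuting isometries
$$\tau(\theta)=(W_n^\top,\dots,W_1^\top),\qquad \iota(\theta)=(ZW_1Z,\dots,ZW_nZ).$$
Since $\tau$ transposes $W$, we assume $A_{21}>A_{12}$, so that $M=M_+$.

A non-zero matrix with $\det W\ge0$ can be written as
$$W=R(\rho_n)\,\mathrm{diag}(x^n,y^n)\,R(\rho_0)^\top=\tfrac{x^n+y^n}2R(\beta)+\tfrac{x^n-y^n}2R(\gamma)Z,\tag{3}$$
where $x\ge y\ge0$, $\beta=\rho_n-\rho_0$ and $\gamma=\rho_n+\rho_0$. In particular $s=(x^n+y^n)\sin\beta$. Put
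$$\tilde G=(\tilde g_{ij})=R(\rho_n)^\top GR(\rho_0),\qquad \Lambda=\sum_{j=0}^{n-1}x^{2j}y^{2(n-1-j)}.$$
Symmetry of $G$ gives $\tilde g_{12}-\tilde g_{21}=\operatorname{tr}G\,\sin\beta$. Writing (1) in the singular bases yields
$$
\begin{gathered}
\tfrac{d}{dt}x^n=-n\tilde g_{11}x^{2n-2},\qquad \tfrac d{dt}y^n=-n\tilde g_{22}y^{2n-2},\\
\dot\beta=\frac{\Lambda\operatorname{tr}G}{x^n+y^n}\sin\beta,\qquad \dot\gamma=-\frac{\Lambda(\tilde g_{12}+\tilde g_{21})}{x^n-y^n}.
\end{gathered}\tag{4}
$$
These hold when $x>y$, and the equation for $\beta$ also holds when $x=y$. For either sign of the determinant, the same computation gives, on bounded sets,
$$\big|\tfrac d{dt}\det W\big|\le C|G|\,|\det W|,\qquad |\dot\sigma|\le C\sigma^{2-2/n},\tag{5}$$
where $\sigma>0$ is any simple singular value. Thus balanced flow preserves the sign of $\det W$. When that sign is non-negative, it also preserves the sign of $s$.

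#### A.3.2 Descent From the Second Saddle

**Lemma 6.**

*(a) There is a neighborhood $\mathcal U$ of $S_2$ with the following property. Let a balanced flow start with $W(0)\in\mathcal U$, $\det W(0)\ge0$ and $s(0)\ne0$. It stays in a fixed compact set and converges to a global minimizer $\theta_\infty$. The limiting skew has the sign of $s(0)$, and $0\le\det W_\infty\le C\det W(0)$. For some $t_*\le C\log(C/|s(0)|)$ and all $t\ge t_*$,*
$$f(\theta(t))+|\theta(t)-\theta_\infty|\le Ce^{-c(t-t_*)}.$$

*(b) Let $\theta_\infty$ be a global minimizer with $s\ne0$, and let $\epsilon>0$. It has a neighborhood from which gradient descent, for all sufficiently small $\eta$, stays within $\epsilon$ of $\theta_\infty$ and converges to a global minimizer.*

*Proof.* We have $W_1^\top\nabla_{W_1}f=W^\top G$ and $(\nabla_{W_n}f)W_n^\top=GW^\top$. Since $G$ is symmetric,
$$|s|\,|G|=|G(W-W^\top)|\le(|W_1|+|W_n|)\,|\nabla f|.\tag{6}$$
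Also $|G|^2\asymp f$, because $\phi$ is a convex quadratic with minimum zero. With the fact in A.1, this proves (b).

At $S_2$ we have $\phi=1/6$ and $G=E/3$. As $\phi$ is strictly convex on symmetric matrices, every other positive semidefinite matrix has larger loss. Negative semidefinite matrices have loss at least $\phi(0)=3/2$, because $\nabla\phi(0)\prec0$. So $S_2$ is the only symmetric matrix with $\det W\ge0$ and $\phi\le1/6$.

The loss bounds the symmetric part of $W$, and $s=\operatorname{tr}W\tan\beta$. By compactness, for a small constant $b_0$, the conditions
$$\det W\ge0,\qquad \phi(W)\le\tfrac16+b_0,\qquad|\sin\beta|\le b_0$$
force $W$ so close to $S_2$ that $\operatorname{tr}G\ge\frac14$, $\tilde g_{22}\ge\frac14$ and $\cos\beta\ge\frac12$. Choose $\mathcal U$ so that the last two displayed conditions hold strictly on it.

By (4), $|\sin\beta|$ grows exponentially until it reaches $b_0$, at a time $t_*\le C\log(C/|s(0)|)$. Meanwhile the smaller singular value does not increase. Afterwards $|\sin\beta|\ge b_0$ forever, since it is increasing whenever it equals $b_0$. The loss keeps $W$ away from zero, so $|s|\ge c$.

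Balancedness gives $|W_j|\le C(1+|s|)^{1/n}\le C'|s|$, so (6) yields $|\nabla f|^2\ge cf$ for $t\ge t_*$. This gives boundedness, exponential convergence and $\int_{t_*}^\infty|G|\le C$. The determinant bound follows from (5). ∎

#### A.3.3 Coordinates

Parameterize the weights by
$$W_j=P_j\,\mathrm{diag}(x_j,y_j)\,P_{j-1}^{-1},\qquad P_j=R(\rho_j)\begin{pmatrix}\cosh e_j&\sinh e_j\\ \sinh e_j&\cosh e_j\end{pmatrix},\qquad e_0=e_n=0 .$$
To first order at $(E,\dots,E)$,
$$W_j=\begin{pmatrix}x_j&b_j\\c_j&y_j\end{pmatrix},\qquad b_j=\rho_{j-1}-e_{j-1},\qquad c_j=\rho_j+e_j .\tag{7}$$
So these $4n$ parameters form an analytic chart near that point and, by scaling, near its positive multiples.

Write $x_j=x\exp(\chi_j)$ and $y_j=x(v+\nu_j)$, with $\sum\chi_j=\sum\nu_j=0$. Keep the definitions of $\beta,\gamma,\tilde G$ above, and set
$$
\begin{gathered}
\mathbf m=(\chi,\nu,e),\qquad z=(v,\beta,\gamma,\mathbf m),\qquad \omega=|\beta|+|\gamma|,\\
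p=x^n,\qquad u=1-p,\qquad h=\eta x^{n-2},\qquad o_j=e_j+e_{n-j}.
\end{gathered}
$$
Let $\mathbf o=(o_j)_{j=1}^{n-1}$. Let $\mathbb 1$ be the vector with $\mathbb 1_j=1$ for $j\in\{1,n-1\}$ and $\mathbb 1_j=0$ otherwise. The *hidden angles* $\rho_1,\dots,\rho_{n-1}$ do not affect the evolution of $(x,z)$, so we may reset them to zero before each step.

The map $\iota$ negates all $\rho_j$ and $e_j$. The map $\tau$ reverses the order of the $x_j$, of the $y_j$ and of the $\rho_j$, and sends $e_j$ to $-e_{n-j}$. The components of $z$ that are odd under both maps are therefore $\beta$ and $\mathbf o$.

Where all $y_j>0$, balancedness is equivalent to $\mathbf m=0$. Indeed, balanced layers have the form $O_j\Sigma O_{j-1}^\top$, with $\Sigma$ diagonal, $O_j$ orthogonal and $O_0=P_0$. Comparing partial products shows that each $P_j$ has orthogonal columns. Then $e_j=0$, and $x_j,y_j$ are the common singular values of the layers.

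Consequently, the gradient of any function of $W$ is tangent to $\{\mathbf m=0\}$. For the analytic functions used below, this extends to all small $v$ by analyticity.

**Lemma 7.** *Uniformly for $0<p\le2$ and small $h,|z|$, one step of gradient descent satisfies the following, with $\ell=1+hu$:*
$$
\begin{aligned}
x^+&=x\big(\ell+O(h|z|^2)\big),\\
\ell v^+&=v+O\big(h|z|(|v|+|\mathbf m|)\big),\\
\ell\beta^+&=\big(1-ha(1+u)\big)\beta+O\big(h|z|(|\beta|+|\mathbf m|)\big),\\
\ell\gamma^+&=\big(1-ha(1-3u)\big)\gamma+O\big(h|z|(|\gamma|+|\mathbf m|)\big),\\
\ell\,\mathbf m^+&=\big((1-hu)\chi,\ \nu,\ (1-hu)e\big)+O\big(h|z||\mathbf m|+h^2|z|^2\big).
\end{aligned}
$$
*Moreover,*
$$\ell^2\mathbf o^+=(1-h^2u^2)\,\mathbf o-\tfrac12h^2u(u+a+au)\,v\beta\,\mathbb 1+O\big(h|z||\mathbf m|+h^2|z|^3\big).\tag{8}$$

*Proof.* Divide the weights by $x$. The step becomes a step of size $h$ on $\langle G,W\rangle$, with $G$ frozen at its current value. So $(x^+/x,z^+)$ is analytic in $(p,h,z)$, including at $p=0$, and equals $(1,z)$ at $h=0$.

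To first order in $z$, we have $g_1=-u$, $g_2=-a(1+u)$ and $G_{12}=ap\gamma$. In the entries (7), since $n\ge3$, the step acts to first order as follows:

- It leaves $y_j$ unchanged and adds $hu(1-\chi_j)$ to $x_j$.
- It adds $hu(b_{j+1},c_j)$ to $(c_j,b_{j+1})$ for $1\le j<n$.
- It adds $ha(1+u)(c_n,b_1)-hap\gamma(1,1)$ to $(b_1,c_n)$.

This gives all the linear terms, with remainders $O(h|z|^2)$.

Suppose $\mathbf m=0$. If $v=0$, the second unit of each hidden layer is disconnected and stays so, giving $v^+=0$. If $\beta=0$, the point is fixed by $\tau$, so $\beta^+=0$. If $\gamma=0$, it is fixed by $\iota\tau$, so $\gamma^+=0$. Finally, tangency shows that $\mathbf m^+$ is divisible by $h^2$. These facts give the stated remainders.

For (8), it remains to find the term quadratic in $z$ at $\mathbf m=0$. With $\Sigma=\mathrm{diag}(1,v)$, the exact imbalance after the step is
$$D_j^+=h^2\Big(\Sigma^j\tilde G^\top\Sigma^{2(n-j-1)}\tilde G\Sigma^j-\Sigma^{n-j}\tilde G\Sigma^{2(j-1)}\tilde G^\top\Sigma^{n-j}\Big).$$
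Note that $\tilde g_{12},\tilde g_{21}=O(|z|)$. So up to $O(h^2|z|^3)$, the entry $(D_j^+)_{12}$ equals $h^2v\tilde g_{11}\tilde g_{12}$ for $j=1$, equals $-h^2v\tilde g_{11}\tilde g_{21}$ for $j=n-1$, and vanishes otherwise.

On the other hand, $(D_j)_{12}/x^2$ vanishes on $\{\mathbf m=0\}$ and has linear part $-2e_j$, by (7). Since $\mathbf m^+=O(h^2|z|^2)$,
$$(D_j^+)_{12}=-2\ell^2e_j^+ +O(h^2|z|^3).$$
Add the identities for $j$ and $n-j$, and use
$$\tilde g_{11}(\tilde g_{12}-\tilde g_{21})=u(u+a+au)\beta+O(|z|^2).\qquad∎$$

#### A.3.4 Escape From the Origin

**Lemma 8.** *For all small $\alpha$ and $\eta$, there are a step $k_1$ with $\eta k_1=O(T)$ and a number $\delta\ge c\eta\alpha^{13/6}$ such that the iterates are uniformly bounded until $k_1$, and at $k_1$,*
$$
\begin{gathered}
v\asymp\alpha,\qquad u=O(\alpha^{5/3}),\qquad \omega=\tilde O(\alpha^{5/2}),\\
\mathbf m=\tilde O(\eta\alpha^{5/3}),\qquad \mathbf o=-\delta\mathbb 1+\tilde O(\eta\alpha^{5/2}).
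\end{gathered}
$$

*Proof.* **Entering the chart.** Consider (1) with the constant gradient $G=\nabla\phi(0)=-\mathrm{diag}(1,\frac19)$, started at $A$. The determinant stays positive. The equation is smooth on invertible matrices and commutes with $W\mapsto ZW^\top Z$. Its solution therefore never meets the fixed set $\{w_{12}+w_{21}=0\}$, so $x>y$ throughout. By (4),
$$\dot\beta=-\frac{10\Lambda}{9(x^n+y^n)}\sin\beta,\qquad\dot\gamma=-\frac{8\Lambda}{9(x^n-y^n)}\sin\gamma,$$
with $\beta\in(0,\pi)$ and $\gamma\in(-\pi,\pi)$.

Use the time $d\hat t=x^{n-2}dt$. It runs to infinity, since $\log x$ has bounded derivative in it. Hence $\beta,\gamma\to0$. Then $\tilde g_{11}\to-1$ and $\tilde g_{22}\to-\frac19$. Since $v=y/x<1$ satisfies $d\log v/d\hat t=\tilde g_{11}-\tilde g_{22}v^{n-2}$, also $v\to0$. Given a small constant $r_0$, there is thus a finite time at which $|z|<r_0/2$, with $v,\beta>0$.

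The rescaled iterates $\theta_k/\alpha$ perform gradient descent with step size $\eta\alpha^{n-2}$, on a loss that differs from this linearized one by $O(\alpha^n)$ in $C^2$ on bounded sets. Over a bounded time they stay within $O(\eta\alpha^{n-2})$ of their own gradient flow, which is balanced. So at some step $k_0$ with $\eta k_0=O(T)$,
$$x\asymp\alpha,\qquad|z|\le r_0,\qquad v,\beta\ge c,\qquad|\mathbf m|=O(\eta\alpha^{n-2}).$$

From $k_0$, run until $p$ first exceeds $1/4$ (part I). Then run until a further total of $\sum h=108\log(1/\alpha)+O(1)$ has accumulated (part II), and call the last step $k_1$. We show by induction that throughout both parts,
$$|z|\le C(\alpha/x)^{5/6},\qquad xv\asymp\alpha,\qquad x|\mathbf m|=\tilde O(\eta\alpha^{5/3}),\qquad u\ge-C\alpha^{5/3}.\tag{9}$$

**Part I.** Here $u\ge3/4$, so $x^+\ge(1+h/2)x$. This part therefore has $\sum h=O(\log(1/\alpha))$ and $\sum\eta=O(T)$. All linear multipliers of $z$ in Lemma 7 are at most $1-h(\frac56u+a)+O(h^2)$. For small $r_0$ and $\eta$, the quantity $|z|x^{5/6}$ is thus non-increasing. In particular $\sum h|z|=O(1)$.

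**Part II.** Put $u_-=\max(-u,0)$. Lemma 7 gives
$$u^+=(1-\kappa h)u+O(h|z|^2)\ \text{ with }\kappa\in[\tfrac12,2n],\qquad |z^+|\le\big(1+Ch(u_-+|z|)\big)|z| .$$
Over a logarithmic duration, these preserve $|z|=O(\alpha^{5/6})$ and $u_-=O(\alpha^{5/3})$. They also give $u=O(\alpha^{5/3})$ at $k_1$.

**The remaining bounds in (9).** Over both parts, $\sum h(u_-+|z|)=O(1)$, and
$$x^+|\mathbf m^+|\le\big(1+Ch(u_-+|z|)\big)x|\mathbf m|+Ch^2x|z|^2 .$$
The last term is $O(h\eta\alpha^{5/3})$, and initially $x|\mathbf m|=O(\eta\alpha^2)$. This proves the bound on $\mathbf m$. It follows that $|\mathbf m|\le v$, so each step multiplies $xv$ by $1+O(h|z|)$. This completes (9).

**The angles.** In part I, $u+a+au\le(1+\frac7{54})u$, and $\frac7{54}<\frac16$. So $\beta x^{7/6}$ is non-decreasing as long as $|\mathbf m|\le\beta$. By (9) this condition persists, and
$$\beta\ge c(\alpha/x)^{7/6}\quad\text{in part I}.\tag{10}$$
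In part II, each of $\beta,\gamma$ is multiplied at every step by a positive factor at most $1-ah/2$, up to an additive error $O(h|z||\mathbf m|)=h\,\tilde O(\alpha^{5/2})$. Hence the negative part of $\beta$ stays $\tilde O(\alpha^{5/2})$, and $\omega=\tilde O(\alpha^{5/2})$ at $k_1$.

**The imbalance.** Multiply (8) by $x^2$. Using (9) and $n\ge3$,
$$(x^2\mathbf o)^+=(1-h^2u^2)\,x^2\mathbf o-F\mathbb 1+h\,\tilde O(\eta\alpha^{5/2}),\qquad F=\tfrac12h^2x^2u(u+a+au)v\beta .$$
Initially $x^2\mathbf o=O(\eta\alpha^3)$. Since $\sum h^2u^2=O(\eta)$, all products of the factors $1-h^2u^2$ lie in $[\frac12,1]$.

The term $F$ can be negative only in part II, when $u<0$ or $\beta<0$. Its negative parts therefore sum to $\tilde O(\eta\alpha^{5/2})$. Let $\delta$ be the total contribution of its positive parts to the solution of the recursion. By (9) and (10), the steps with $p\in[\frac18,\frac14]$ alone contribute at least $c\eta\cdot\alpha\cdot\alpha^{7/6}$. Finally, $x=1+O(\alpha^{5/3})$ at $k_1$, which gives the formula for $\mathbf o$. ∎

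#### A.3.5 Plateau

**Lemma 9.** *Let $v_0$ be a small constant. For all small $\alpha$ and $\eta$, there is a first step $k_2>k_1$ with $v\ge v_0$, and $\eta(k_2-k_1)\asymp T$. Between these steps $\sum hv^{n-1}=O(1)$, and at each $k\in[k_1,k_2]$,*
$$
\begin{gathered}
|u|\le v^{3/2},\qquad \omega+|\mathbf m|\le e^{-c\eta(k-k_1)}+\tilde O(\eta\alpha^{5/3}),\\
|\beta|+|\mathbf o+\delta\mathbb 1|\le e^{-c\eta(k-k_1)}+Cv\delta+\tilde O(\eta\alpha^{5/2}).
\end{gathered}
$$

*Proof.* The plateau is too long for the remainders in Lemma 7. We need errors proportional to the current speed. Put $V=|u|+\omega$ and $Q=V+v^{n-1}$. We argue by induction under the hypothesis
$$V\le v^{3/2},\qquad|\mathbf m|\le v^{3/2},\tag{11}$$
which holds at $k_1$. Constants in the one-step estimates below do not depend on $v_0$.

**Decomposing the step.** Normalize $x=1$. The end-to-end matrix depends only on $\prod x_j$, $\prod y_j$, $\beta$ and $\gamma$. So the step subtracts
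$$q_0\nabla\Big(\prod_j x_j\Big)+\sum_j(\bar q+q_j')\nabla y_j+q_\beta\nabla\beta+q_\gamma\nabla\gamma,\qquad\sum_jq'_j=0 .$$
With $\varpi=\prod_i(v+\nu_i)$, differentiating as in (3) gives
$$
\begin{gathered}
q_0=h\tilde g_{11},\qquad \bar q+q_j'=h\tilde g_{22}\prod_{i\ne j}(v+\nu_i),\\
q_\beta=-\tfrac h2(1+\varpi)\operatorname{tr}G\sin\beta,\qquad q_\gamma=\tfrac h2(1-\varpi)\big((g_2-g_1)\sin\gamma+2G_{12}\cos\gamma\big).
\end{gathered}
$$
Under (11), these become
$$
\begin{gathered}
q_0=-hu+O(hvQ),\qquad \bar q=-ahv^{n-1}(1+O(v)),\qquad q'=ahv^{n-2}\big(\nu+O(v^{1/2}|\nu|)\big),\\
q_\beta=\tfrac{ah}2\beta\,(1+O(v)),\qquad q_\gamma=\tfrac{ah}2\gamma\,(1+O(v)).
\end{gathered}\tag{12}
$$

**The structure of the increments.** Regard $\mathbf q=(q_0,\bar q,\mathbf q^1)$, where $\mathbf q^1=(q',q_\beta,q_\gamma)$, as free variables. The increments $\Delta$ of $\log x$ and $z$ are analytic in $(v,\mathbf m,\mathbf q)$ and vanish at $\mathbf q=0$. They do not depend on $\beta,\gamma$, because rotating the input or output is an isometry that only shifts these angles. They have four further properties.

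1. By (7), the linear parts of the increments of $\log x,v,\nu,\beta,\gamma,\chi,e$ are $-q_0,-\bar q,-q',-2q_\beta,-2q_\gamma,0,0$, respectively.
2. If $\mathbf m=0$ and $\mathbf q^1=0$, the step changes only the common singular values of the layers. So $\Delta(\beta,\gamma,\mathbf m)=0$ there.
3. By tangency, $\Delta\mathbf m$ contains no monomial $v^iq_\beta$ or $v^iq_\gamma$.
4. The increments are equivariant under $\tau$ and $\iota$, with $q',q_\beta,q_\gamma$ transforming like $\nu,\beta,\gamma$.

Inspecting monomials with properties 1 to 3 gives
$$
\begin{aligned}
\Delta(\beta,\gamma)&=-2(q_\beta,q_\gamma)+O\big(|\mathbf q||\mathbf m|+|\mathbf q^1|(v+|\mathbf q|)\big),\\
\Delta\mathbf m&=-(0,q',0)+O\big(|\mathbf q||\mathbf m|+v|q'|+|\mathbf q||\mathbf q^1|\big).
\end{aligned}
$$

Now split the variables according to their parities under $\tau$ and $\iota$. By property 4, each monomial of $\Delta\beta$ or $\Delta\mathbf o$ contains $q_\beta$, or a component of $\mathbf o$, or else both a variable odd only under $\tau$ and a variable odd only under $\iota$. Variables of the last two kinds belong to $\mathbf m$ or $\mathbf q^1$, and $|q'|\le C|\mathbf m|$. With $N=|\mathbf m|(|\mathbf q||\mathbf m|+|\mathbf q^1|)$, we get
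$$
\begin{aligned}
\Delta\beta&=-2q_\beta+O\big((v+|\mathbf q|)|q_\beta|+|\mathbf q||\mathbf o|+N\big),\\
\Delta\mathbf o&=O\big(|\mathbf q||\mathbf o|+|\mathbf q||q_\beta|+N\big).
\end{aligned}
$$
Substitute (12), noting that $|\mathbf q|=O(hQ)$ and $|\nu-q'|\le|\nu|$. For small $v_0$,
$$v^+=v+ahv^{n-1}+O(hvQ),\qquad |u^+|\le(1-h)|u|+ChvQ,\tag{13}$$
$$\omega^+\le(1-\tfrac{ah}2)\omega+ChQ|\mathbf m|,\qquad|\mathbf m^+|\le(1+ChQ)|\mathbf m|+Ch^2\omega,\tag{14}$$
$$|\beta^+|\le(1-\tfrac{ah}2)|\beta|+ChQ|\mathbf o|+CN,\qquad|\Delta\mathbf o|\le ChQ|\mathbf o|+Ch^2|\beta|+CN.\tag{15}$$

**Duration.** Equations (13) and (14) give $V^+\le(1-\frac{ah}4)V+Chv^n$. Since $v^+\ge(1-Chv^{3/2})v$, the first half of (11) persists.

The quantity $Y=v-V\in[v/2,v]$ satisfies $\Delta Y\ge\frac a8hQ\ge chY^{n-1}$. Summing from $k_1$ to the current step, we obtain
$$v\ge c\alpha,\qquad\sum hQ\le Cv,\qquad\sum hv^{n-2}=O(\log(1/\alpha)),\qquad\sum h=O(T).\tag{16}$$
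Also $\Delta(v+V)\le Ch(v+V)^{n-1}$, so even doubling $v+V$ takes time at least $cT$.

**Size of the imbalance.** Let $\bar m$ be the running maximum of $|\mathbf m|$. By (14) and (16),
$$\sum h\omega\le C(\omega_{k_1}+v_0\bar m),\qquad \bar m\le|\mathbf m_{k_1}|+Cv_0\bar m+C\eta\sum h\omega .$$
For small $v_0$, this gives $\bar m=\tilde O(\eta\alpha^{5/3})$, which closes the induction (11). Iterating (14) gives the bound on $\omega$.

**The components odd under both symmetries.** We now have $\sum|\mathbf q^1|=\tilde O(\alpha^{5/3})$, hence $\sum N=\tilde O(\eta\alpha^{10/3})$. Let $\bar o$ be the running maximum of $|\mathbf o|$. By (15),
$$
\begin{gathered}
\sum h|\beta|\le C\Big(|\beta_{k_1}|+v\bar o+\sum N\Big),\\
|\mathbf o-\mathbf o_{k_1}|\le Cv\bar o+C\eta|\beta_{k_1}|+C\sum N=Cv\bar o+\tilde O(\eta\alpha^{5/2}).
\end{gathered}
$$
Thus $\bar o=O(\delta)$, and the bound on $\mathbf o$ follows. Iterating the first inequality in (15) gives the bound on $\beta$. ∎

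#### A.3.6 Transition Between the Saddles

Let $\mathcal D$ be the subspace on which all layers equal one matrix $\mathrm{diag}(x,y)$. From now on $x,y$ denote these entries, in either order of size. Both dynamics preserve $\mathcal D$. Let $\theta^*\in\mathcal D$ be the point $(x,y)=(0,y_*)$ with $y_*=24^{1/n}$, and put $\lambda_*=y_*^{n-2}/3$.

Let $\mathcal V$ be the subspace that is odd under both $\tau$ and $\iota$. It consists of the tuples with layers $\begin{pmatrix}0&b_j\\c_j&0\end{pmatrix}$ and $c_j=-b_{n+1-j}$. Points of $\mathcal D$ are fixed by both symmetries, so Hessians at such points preserve $\mathcal V$ and $\mathcal V^\perp$. On $\mathcal V$, the differentials of $w_{12}$ and $(D_j)_{12}$ are
$$\psi=\sum_jx^{n-j}y^{j-1}b_j,\qquad d_j=xb_{j+1}+yc_{j+1}-xc_j-yb_j .$$

Fix hidden bases in which the hidden angles vanish at $k_2$. Let $\bar\theta_{k_2}\in\mathcal D$ have the same coordinates $x$ and $v$ as $\theta_{k_2}$. Extend it forwards by gradient descent. Over bounded time windows, extend it backwards by the inverse of the descent map, which exists locally for small $\eta$. Put $\xi_k=\theta_k-\bar\theta_k$, and measure time by $t=\eta(k-k_2)$.

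**Lemma 10.** *Every sequence $(\alpha,\eta)\to(0,0)$ has a subsequence along which the following hold, locally uniformly in $t\in\mathbb R$.*

*(a) Both $\theta_k$ and $\bar\theta_k$ converge to a flow trajectory $\bar\theta(t)\in\mathcal D$, with $x,y>0$, which tends to $\theta^*$ as $t\to\infty$.*

*(b) Suppose also that $\eta\ge e^{-c_0T}$, where $c_0$ is a suitable constant. Then $|\xi_k|=\tilde O(\eta\alpha^{5/3})$, and the $\mathcal V$-component of $\xi_k/\delta$ converges to a solution of $\dot\xi=-\nabla^2f(\bar\theta(t))\xi$. This solution has $\psi(t)\ge e^{\lambda_*t/2}$ for all large $t$.*

*Proof.* (a) Lemma 9 gives $\xi_{k_2}\to0$. Pass to a subsequence along which $\bar\theta_{k_2}$ converges. Flow in $\mathcal D$ is bounded in forward time, and the iterates before $k_2$ are bounded. Grönwall's inequality therefore gives the convergence.

By Lemma 9, the limit satisfies $\int_{-\infty}^0y^{n-1}dt<\infty$, and $|1-x^n|\le(y/x)^{3/2}$ for $t\le0$. So $(x,y)\to(1,0)$ as $t\to-\infty$. The equations of motion are $\dot x=-g_1x^{n-1}$ and $\dot y=-g_2y^{n-1}$, so $x$ and $y$ stay positive. Moreover,
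$$
\begin{aligned}
\dot g_1&=-nx^{2n-2}g_1+nay^{2n-2}(-g_2),\\
\tfrac d{dt}(-g_2)&=nax^{2n-2}g_1-\tfrac32na^2y^{2n-2}(-g_2).
\end{aligned}
$$
For very negative $t$ we have $-g_2>0$, and integrating the first equation from $-\infty$ gives $g_1>0$. The off-diagonal coefficients of this system are positive, so both signs persist. Hence
$$\dot x<0<\dot y\quad\text{for all }t.\tag{17}$$
The trajectory converges to a critical point with $g_2=0$ and $xg_1=0$. Since $g_1=g_2=0$ would force $x^n=-1$, that point is $\theta^*$.

(b) Choose $c_0$ so that the exponential terms in Lemma 9 are at most $e^{-2c_0T}$ on the second half of the plateau. They are then $O(\eta\alpha^3)$. So $|\xi_k|=\tilde O(\eta\alpha^{5/3})$ at $k_2$, and hence on bounded windows. In particular $|\xi_k|^2/\delta\to0$.

At $k_2$, the $\mathcal V$-component of $\xi_k$ is $O(|\beta|+|\mathbf o|+|\xi_k|^2)=O(\delta)$. Also
$$\xi_{k+1}=\big(I-\eta\nabla^2f(\bar\theta_k)\big)\xi_k+O(\eta|\xi_k|^2).\tag{18}$$
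Convergence to a solution $\xi(t)\in\mathcal V$ follows along a further subsequence.

For $k\le k_2$, differentiate the chart at $\bar\theta_k$. Up to $O(|\xi_k|^2)$, the $\mathcal V$-component of $\xi_k$ has
$$\psi=-\tfrac12(x^n+y^n)\beta,\qquad d_j=-(x^2+y^2)o_j+xy(o_{j-1}+o_{j+1}),$$
where $o_0=o_n=0$. By Lemma 9, the limit solution thus has $\psi=O(y)$ and $d_j=\mathbb 1_j+O(y)$ for $t\le0$. The linearized flow conserves each $d_j$. Letting $t\to-\infty$ shows that $d_j=\mathbb 1_j$ for all $t$, and that $\psi(-\infty)=0$.

We now derive a closed equation for $\psi$. Fix a time at which $x\ne y$. For each $2\le j\le n-1$, the equations
$$b_j=x\rho_{j-1}-y\rho_j,\qquad c_j=x\rho_j-y\rho_{j-1}$$
determine $(\rho_{j-1},\rho_j)$ uniquely. The solutions for consecutive layers agree, because $d_j=0$ for $2\le j\le n-2$. Uniqueness also gives $\rho_{n-j}=-\rho_j$.

Subtract from $\xi$ the infinitesimal hidden rotation with these angles. This keeps $\xi$ in $\mathcal V$ and changes none of $\psi$, $\dot\psi$, $d_j$. So we may assume $b_2=\dots=b_{n-1}=0$, in which case
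$$\psi=x^{n-1}b_1+y^{n-1}b_n,\qquad 1=d_1=xb_n-yb_1.\tag{19}$$

Write $W_{i:j}=W_i\cdots W_j$, with empty products equal to the identity. Without any balancedness,
$$\dot W=-\sum_jW_{n:j+1}W_{n:j+1}^\top\,G\,W_{j-1:1}^\top W_{j-1:1}.$$
The matrix $G$ has no first order variation along $\mathcal V$. With $\Gamma=\sum_{i=0}^{n-2}x^{2i}y^{2(n-2-i)}$, linearizing the $(1,2)$ entry gives
$$\dot\psi=-g_1\big[(n-1)x^{2n-3}b_1-y\Gamma b_n\big]-g_2\big[(n-1)y^{2n-3}b_n-x\Gamma b_1\big].$$
Solving (19) for $b_1$ and $b_n$ turns this into $\dot\psi=\lambda\psi+\mu$, where
$$
\begin{aligned}
\lambda&=\frac{g_1\big[y^2\Gamma-(n-1)x^{2n-2}\big]+g_2\big[x^2\Gamma-(n-1)y^{2n-2}\big]}{x^n+y^n},\\
\mu&=\frac{\Gamma+(n-1)(xy)^{n-2}}{x^n+y^n}\,(x\dot y-y\dot x).
\end{aligned}
$$
By continuity, the equation also holds at the one time when $x=y$.

By (17), $\mu>0$. Also $\lambda\to-a$ as $t\to-\infty$, and $\lambda\to\lambda_*$ as $t\to\infty$. Therefore
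$$\psi(t)=\int_{-\infty}^t\exp\Big(\int_{t'}^t\lambda\Big)\mu(t')\,dt'>0,$$
and $\dot\psi\ge\lambda\psi$ gives the stated growth. ∎

Positive $\psi$ means negative skew, whereas the initial skew was positive.

#### A.3.7 Amplification

**Lemma 11.** *Along a further subsequence in Lemma 10(b), there are steps $k_4$ with $\eta k_4\le CT$ such that $\theta_{k_4}$ converges to a balanced point with $W\in\mathcal U$, $\det W=0$ and $s<0$. The constant $C$ does not depend on the sequence.*

*Proof.* Let $H=\nabla^2f(\theta^*)$. Perturb $\theta^*$, writing $b_j,c_j$ for the off-diagonal entries and $y_j'$ for the changes in the lower right entries. The quadratic part of $f$ is
$$\lambda_*b_nc_1+\tfrac a2y_*^{2n-2}(b_n+c_1)^2+\tfrac34a^2y_*^{2n-2}\Big(\sum_jy'_j\Big)^2 .$$
So $H$ has exactly one negative eigenvalue, $-\lambda_*$. Its eigenvector lies in $\mathcal V$, with coordinate $\zeta=(b_n-c_1)/\sqrt2$. Split a perturbation into $\zeta$, its remaining component $\xi'\in\mathcal V$, and its component $\xi''\in\mathcal V^\perp$.

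**Entering a cone.** The solution in Lemma 10(b) satisfies $\frac d{dt}|\xi'|\le o(1)|\xi|$ as $t\to\infty$. If $|\zeta|\le2|\xi'|$ held for all large $t$, the solution would grow subexponentially, contradicting the growth of $\psi$. Moreover $\psi=y_*^{n-1}\zeta/\sqrt2+o(1)|\xi|$. Hence there are arbitrarily large times $t_3$ at which $\zeta>2|\xi'|$.

Near $\theta^*$, gradient descent in $\mathcal D$ with $x>0$ satisfies
$$0<x^+\le x-\tfrac\eta4x^{n-1},\qquad|y^+-y_*|\le(1-c\eta)|y-y_*|+C\eta x^n .$$
So it stays near $\theta^*$, and converges to it with elapsed time, uniformly in $\eta$. We can therefore fix such a $t_3$, with corresponding step $k_3$, so that $\|\nabla^2f(\bar\theta_k)-H\|\le\lambda_*/100$ for all $k\ge k_3$.

Far enough along the sequence, at $k_3$ we have $\zeta\asymp\delta$ and
$$|\xi'|\le\zeta,\qquad|\xi''|\le\zeta^{2/3}.\tag{20}$$
The second bound holds because $|\xi''|=\tilde O(\eta\alpha^{5/3})$, while $\delta^{2/3}\ge c\eta^{2/3}\alpha^{13/9}$.

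**Staying in the cone.** Fix a small constant $r$. While (20) holds and $\zeta\le r$, we have $|\xi|^2\le3\zeta^{4/3}$. Equation (18) then gives
$$
\begin{gathered}
(1+\tfrac12\eta\lambda_*)\zeta\le\zeta^+\le(1+2\eta\lambda_*)\zeta,\\
|\xi'^+|\le(1+\tfrac1{10}\eta\lambda_*)\zeta,\qquad|\xi''^+|\le(1+\tfrac1{10}\eta\lambda_*)\zeta^{2/3}.
\end{gathered}
$$
Thus (20) persists until the first step $k_4$ with $\zeta\ge r$. The elapsed time $\eta(k_4-k_3)$ tends to infinity, and is at most $C\log(1/\delta)+O(1)$. Since $\log(1/\delta)=O(T)$, eventually $\eta k_4\le CT$.

**The exit point.** Recenter time at $k_4$ and pass to a subsequence. The iterates converge to a flow trajectory satisfying
$$|\theta(t)-\theta^*|\le3r^{2/3}e^{\lambda_*t/3}\qquad(t\le0).$$
It is balanced, because the $D_j$ are conserved and vanish at $\theta^*$.

Its smaller singular value $\sigma$ decays exponentially as $t\to-\infty$. If $\sigma(0)$ were positive, (5) would make $\sigma^{-(1-2/n)}$ Lipschitz in time, which rules out such decay. Hence $\det W(0)=0$. Finally,
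$$s(0)=-\sqrt2\,y_*^{n-1}r+O(r^{4/3}).$$
For small $r$ this is negative, and $W(0)\in\mathcal U$. ∎

#### A.3.8 Conclusion

It suffices to show, with fixed $c$ and $C$, that every sequence of admissible parameters tending to zero has a subsequence along which the assertion eventually holds. We use the fact that a global minimizer with lower left entry $b$ has determinant $b^2-36$.

**Item 2.** By Lemma 6(a), the flow from the limit point in Lemma 11 converges to a global minimizer with zero determinant and negative skew. Its end-to-end matrix is $M_-$. After $k_4$, gradient descent follows this flow for any fixed length of time, with error tending to zero. It thus enters the neighborhood given by Lemma 6(b) by time $CT$, which proves item 2.

**Item 1.** Given a sequence $\alpha\to0$, apply Lemma 10(a) with the auxiliary step size $\eta=e^{-T^2}$. The iterates are bounded up to time $\eta k_2+O(1)=O(T)$, so by Grönwall's inequality the flow stays within $o(1)$ of them. Hence the flow is uniformly bounded until it enters any prescribed neighborhood of $S_2$, which it does by time $CT$.

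At that time $\det W>0$. The equation for $\beta$ in (4) gives $\sin\beta\ge e^{-CT}$, so the skew is positive and at least $e^{-CT}$. Lemma 6(a) now gives exponential convergence after a further time $O(T)$. The limit has positive skew, and its determinant is as small as we wish. It is therefore as close to $M_+$ as we wish.

**Item 3.** Let $C_1T$ be the time from item 1. The flow is bounded uniformly in $\alpha$, so Theorem 1 applies with constant $m$ and $L$. For $C$ large and $\eta\le e^{-CT}$, gradient descent stays within $o(1)$ of the flow until time $2C_1T$. Along a subsequence, the flow at that time converges to a global minimizer with end-to-end matrix $M_+$. Lemma 6(b) completes the proof. ∎
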